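# Convergent methods for split inclusions with Bregman inverse strongly monotone operators, and ℓ₂-sums of finite-dimensional spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the split variational inclusion and fixed point problem in separable, uniformly convex and uniformly smooth Banach spaces, with single-valued operators that are inverse strongly monotone in the Bregman sense. If the normalized duality mappings are weakly sequentially continuous, a shrinking method with nonconvex cuts converges strongly to a solution whenever one exists. Conversely, suppose that the linear operator has closed range and is not injective. If some deterministic method based on pointwise evaluations converges weakly to a solution of every consistent instance, then that range embeds isomorphically in an $\ell_2$-sum of finite-dimensional spaces. These results characterize, up to renorming, the spaces in which the problem can be solved for every linear operator. They exclude $\ell_p$ and $L^p[0,1]$, $1<p<\infty$, $p\ne2$, under every equivalent uniformly convex and uniformly smooth norm. We also show that the solution sets are always convex only in Hilbert spaces.

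**Keywords:** Bregman inverse strongly monotone operator; split variational inclusion; shrinking method; duality mapping; renorming.

**MSC:** 47H05, 47J25, 46B03, 46B20, 65J15.

## 1. Introduction

Let $E$ be a uniformly convex and uniformly smooth real Banach space with normalized duality mapping $J$. Many variational problems ask for a point $x$ with
$$0\in(F+f)x, \tag{1.1}$$
where $F:E\to2^{E^*}$ is maximal monotone and $f:E\to E^*$. The solutions are the fixed points of $R_\lambda^F\circ B_\lambda^f$, where
$$R_\lambda^F=(J+\lambda F)^{-1}J,\qquad B_\lambda^f=J^{-1}(J-\lambda f),\qquad\lambda>0,$$
are the resolvent and the anti-resolvent. The operator $f$ is *Bregman inverse strongly monotone with parameter $\lambda$*, briefly *$\lambda$-ism*, if
$$\langle fx-fy,\ B_\lambda^fx-B_\lambda^fy\rangle\ge0\qquad(x,y\in E). \tag{1.2}$$
This notion comes from Butnariu and Kassay [4] and Kassay, Reich and Sabach [11]. In a Hilbert space it is the usual condition $\langle fx-fy,x-y\rangle\ge\lambda\|fx-fy\|^2$.

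Moudafi [13] coupled two inclusions through a bounded linear operator $A:E_1\to E_2$, extending the split feasibility problem of Censor and Elfving [5]. With fixed point constraints added, the task is to find a point of
$$\Gamma=\{x\in \mathrm{Fix}(T)\cap(F+f)^{-1}(0):\ Ax\in\mathrm{Fix}(S)\cap(G+g)^{-1}(0)\}. \tag{1.3}$$
Here $F,G$ are maximal monotone, $f$ is $\lambda$-ism, $g$ is $\mu$-ism, and $T,S$ are relatively nonexpansive. An instance is *consistent* if $\Gamma\neq\emptyset$.

Related problems in Banach spaces are treated in [16, 17, 20]. For monotone operators, convergence theorems outside Hilbert spaces were obtained by Combettes and Nguyen [6], Shehu [18], and Bùi and Combettes [3]. For (1.3) itself, Akutsah, Narain, Abass and Mebawondu adapted the shrinking projection method of [21] and stated the following result. We read their Definition 2.5 as (1.2), correcting a misprint.

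**Theorem 1.1** ([1, Theorem 3.3]). *Suppose that $E_1,E_2$ are 2-uniformly convex and uniformly smooth, with smoothness constant $k\le1/\sqrt2$. If $\Gamma\ne\emptyset$, a shrinking projection method that does not use $\|A\|$ converges strongly to a point of $\Gamma$.*

**Remark 1.2.** The constant $k$ is defined by $\|x+y\|^2\le\|x\|^2+2\langle Jx,y\rangle+2k^2\|y\|^2$. If $2k^2\le1$, adding the inequalities for $y$ and $-y$ gives one half of the parallelogram law. The substitution $(x,y)\mapsto(x+y,x-y)$ gives the other half. Thus Theorem 1.1 covers only Hilbert spaces.

**Question.** In which Banach spaces can problem (1.3) be solved by a convergent method, whatever its design?

We answer this question up to renorming, for deterministic methods and for separable, uniformly convex and uniformly smooth spaces. The results are as follows.

1. The solution sets of (1.1) are always convex if and only if $E$ is a Hilbert space. Consequently the basic estimate [1, Lemma 3.1] fails in every other space of our class (Theorem 3.2).
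2. If the duality mappings of $E_1$ and $E_2$ are weakly sequentially continuous, a shrinking method with nonconvex cuts converges strongly on all consistent instances (Theorem 3.4).
3. Let $A$ have closed range and a nontrivial kernel. If any deterministic method converges weakly to a solution on all consistent instances, then the range of $A$ embeds in an $\ell_2$-sum of finite-dimensional spaces (Theorem 3.5).
4. Hence $E$ can be renormed within our class so that (1.3) is solvable on $E_1=E_2=E$ for every $A$ if and only if $E$ embeds in such a sum (Theorem 3.7).

In particular, no change of step sizes, inertial terms, anchoring or projection sets extends Theorem 1.1 to $\ell_p$ or $L^p[0,1]$ with $p\neq2$. This includes $1<p<2$, where these spaces are 2-uniformly convex and uniformly smooth.

The proofs use several known ideas. We answer queries by a resisting oracle, as in Nemirovsky and Yudin [14], and defeat convergence in successive phases, as in the theory of the solvability complexity index [2]. The embedding comes from a theorem of Odell and Schlumprecht [15], and the renorming follows an idea of Kalton and Werner [8]. The new step is to deduce the geometry of the space from the mere existence of a convergent method.

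## 2. Preliminaries

A real Banach space is *admissible* if it is separable, uniformly convex and uniformly smooth. Unless called open, a *ball* is closed and has positive radius. We write $\rightharpoonup$ for weak convergence. A mapping $\Phi$ is *weakly sequentially continuous* (wsc) on a set $M$ if $x_n,x\in M$ and $x_n\rightharpoonup x$ imply $\Phi x_n\rightharpoonup\Phi x$.

Let $E$ be uniformly convex and uniformly smooth. We use the following standard facts (see [19]).

- $E$ is reflexive, and $J$ is the Fréchet derivative of $\frac12\|\cdot\|^2$.
- $J$ is a homogeneous, strictly monotone bijection, and $J^{-1}$ is the duality mapping of $E^*$. Both are uniformly continuous on bounded sets.
- The duality mapping of a closed subspace $Y$ is $J_Yy=(Jy)|_Y$.
- If $F$ is maximal monotone and $r>0$, then $R_r^F$ and the metric resolvent $(I+rJ^{-1}F)^{-1}$ are single-valued and everywhere defined.

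If $E$ is also separable, the weak topology is metrizable on bounded sets. We denote the normal cone operator of a closed convex set $C$ by $N_C$, and put
$$\phi(x,y)=\|x\|^2-2\langle Jy,x\rangle+\|y\|^2.$$
Then
$$\langle Jx-Jy,x-y\rangle=\tfrac12\big(\phi(x,y)+\phi(y,x)\big)\ge(\|x\|-\|y\|)^2. \tag{2.1}$$

A mapping $T:E\to E$ is *relatively nonexpansive* if it has a fixed point, satisfies $\phi(z,Tx)\le\phi(z,x)$ for all $z\in\mathrm{Fix}(T)$ and $x\in E$, and fixes every weak limit of a sequence with $\|x_n-Tx_n\|\to0$.

**Definition 2.1.** Fix $E_1,E_2,A,\lambda,\mu$. A *method* is a deterministic rule that proceeds in rounds. In round $n$ it uses the earlier answers to request at most one value of each of $f,g,T,S$, and at most one resolvent value for each of $F,G$. The resolvents may be of either kind and have any positive parameter. The method receives exact answers and outputs $x_n\in E_1$.

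It *solves* (1.3) *strongly*, or *weakly*, if on every consistent instance $(x_n)$ converges in that sense to a point of $\Gamma$.

There is no restriction on memory, continuity or computation between queries. A scheme that uses finitely many evaluations per iteration is a method, since its outputs may be repeated.

**Lemma 2.2** ([9]). *In a uniformly convex smooth space, if $\phi(x_n,y_n)\to0$ and one of the two sequences is bounded, then $\|x_n-y_n\|\to0$.*

**Lemma 2.3** ([7]). *An $\ell_2$-sum of uniformly convex spaces with a common modulus of convexity is uniformly convex.*

A *normalized weakly null tree* is a family of unit vectors, indexed by the nonempty finite increasing sequences of positive integers, in which the immediate successors of each index (including the empty one) form a weakly null sequence.

**Lemma 2.4** ([15]). *Let $Y$ be separable and reflexive. Suppose that, for some constant $c$, every normalized weakly null tree in $Y$ has a branch that is $c$-equivalent to the unit vector basis of $\ell_2$. Then $Y$ is isomorphic to a subspace of an $\ell_2$-sum of finite-dimensional spaces.*

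## 3. Main results

We start with a supply of ism operators. It rests on the correspondence between resolvents and mappings of firmly nonexpansive type [12].

For a closed subspace $Y\subset E$ and $u\in E^*$, put
$$\Phi_uz=J_Y^{-1}\big((Jz-u)|_Y\big),\qquad z\in E.$$
This depends on $u$ only through $u|_Y$, which can be any element of $Y^*$. The restriction of $\Phi_u$ to $Y$ is a homeomorphism of $Y$ with inverse $\Phi_{-u}$. Both mappings are uniformly continuous on bounded sets.

**Lemma 3.1.** *Let $E$ be uniformly convex and uniformly smooth. Let $q:Y\to[0,\infty)$ be convex and continuous and have a zero. Put*
$$R=(J_Y+\partial(q^2))^{-1}J_Y,\qquad gz=\mu^{-1}(Jz-JR\Phi_uz),\qquad G=N_Y-\mu^{-1}u.$$
*Then $g$ is $\mu$-ism, $G$ is maximal monotone, and*
$$(G+g)^{-1}(0)=\{z\in Y:\ q(\Phi_uz)=0\}.$$

**Proof.** Put $y=R\Phi_uz$. Then $B_\mu^gz=y\in Y$ and
$$(\mu gz-u)|_Y=J_Y\Phi_uz-J_Yy\in\partial(q^2)(y).$$
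So (1.2) follows from the monotonicity of $\partial(q^2)$. The operator $G$ is the subdifferential of a proper lower semicontinuous convex function.

Finally, $0\in(G+g)z$ means that $z\in Y$ and $(\mu gz-u)|_Y=0$. The latter says that $R$ fixes $\Phi_uz$, that is, $\Phi_uz$ minimizes $q^2$. □

**Theorem 3.2.** *Let $E$ be uniformly convex and uniformly smooth, and let $\lambda>0$. With $F$ ranging over maximal monotone operators and $f$ over $\lambda$-ism operators, the following are equivalent.*

(a) *$E$ is a Hilbert space.*

(b) *$\phi(z,R_\lambda^FB_\lambda^fx)\le\phi(z,x)$ for all $F,f$, all $z\in(F+f)^{-1}(0)$ and all $x\in E$.*

(c) *$(F+f)^{-1}(0)$ is convex for all $F,f$.*

**Proof.** In a Hilbert space both $R_\lambda^F$ and $I-\lambda f$ are nonexpansive, so (a) implies (b).

For fixed $x$, the inequality in (b) is affine in $z$. A point $z$ that satisfies it for all $x$ is a solution, as the choice $x=z$ shows. Hence (b) implies (c).

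Assume (c). We may suppose that $\dim E\ge2$. Lemma 3.1 with $Y=E$ and $q=\operatorname{dist}(\cdot,K)$ shows that every $\Phi_u$ maps closed convex sets $K$ to convex sets. Since the same holds for $\Phi_u^{-1}$, we get $\Phi_u[x,y]=[\Phi_ux,\Phi_uy]$. Thus $\Phi_u$ maps lines onto lines, and it is affine by the fundamental theorem of affine geometry.

Its linear part is the identity, because $t^{-1}\Phi_u(tx)=J^{-1}(Jx-u/t)\to x$ as $t\to\infty$. Therefore
$$J^{-1}(Jx-u)=x-J^{-1}u\qquad(x\in E,\ u\in E^*).$$
So $J$ is additive. Expanding $\|x\pm y\|^2=\langle J(x\pm y),x\pm y\rangle$ gives the parallelogram law. □

The solution set can thus be nonconvex, and we shall approximate it by nonconvex sets. Given $s',t'\in E$, compute $\hat s=R_\lambda^Ft'$ and $\hat t=B_\lambda^fs'$, and define
$$\begin{aligned}H^{F,f}_{s',t'}(s,t)={}&\langle Js-J\hat s,s-\hat s\rangle+\langle Jt-J\hat t,t-\hat t\rangle\\&-\langle Jt-Jt',s-\hat s\rangle-\langle Js-Js',t-\hat t\rangle.\end{aligned}$$
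The function $H^{G,g}$ is defined in the same way, with $\mu$ in place of $\lambda$.

**Lemma 3.3.** *Let $E$ be admissible, $F$ maximal monotone and $f$ $\lambda$-ism.*

(i) *If $0\in(F+f)s$, then $H^{F,f}_{s',t'}(s,B_\lambda^fs)\le0$ for all $s',t'$.*

(ii) *If $s_n\to s$, $t_n\to t$ and $H^{F,f}_{s_n,t_n}(s,t)\le0$ for all $n$, then $0\in(F+f)s$.*

(iii) *If $J$ is wsc on $E$, then $H^{F,f}_{s',t'}$ is weakly sequentially lower semicontinuous.*

**Proof.** (i) Put $t=B_\lambda^fs$. Since $Js-Jt=\lambda fs$ and $Js'-J\hat t=\lambda fs'$, condition (1.2) gives
$$\langle Jt-J\hat t,t-\hat t\rangle\le\langle Js-Js',t-\hat t\rangle.$$
Since $Jt-Js\in\lambda Fs$ and $Jt'-J\hat s\in\lambda F\hat s$, monotonicity gives
$$\langle Js-J\hat s,s-\hat s\rangle\le\langle Jt-Jt',s-\hat s\rangle.$$
Add these inequalities.

(ii) The hypothesis and the continuity of $J$ give
$$\langle Js-J\hat s_n,s-\hat s_n\rangle+\langle Jt-J\hat t_n,t-\hat t_n\rangle\le o(1)\big(\|s-\hat s_n\|+\|t-\hat t_n\|\big).$$
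By (2.1), the sequences $(\hat s_n)$ and $(\hat t_n)$ are bounded. Lemma 2.2 then yields $\hat s_n\to s$ and $\hat t_n\to t$. The graph of $F$ is closed, so $Jt-Js\in\lambda Fs$.

Put $\bar t=B_\lambda^fs$. Passing to the limit in (1.2) for the points $s_n,s$ gives $\langle J\bar t-Jt,t-\bar t\rangle\ge0$. Hence $t=\bar t$, and $-fs\in Fs$.

(iii) The difference $H^{F,f}_{s',t'}(s,t)-\langle Js-Jt,s-t\rangle$ is a continuous affine function of $(s,t,Js,Jt)$, so it is weakly sequentially continuous. It remains to treat $\langle Js-Jt,s-t\rangle$.

If $a_n\rightharpoonup0$, dominated convergence gives
$$\|x+a_n\|^2-\|a_n\|^2=2\int_0^1\langle J(a_n+\theta x),x\rangle\,d\theta\longrightarrow\|x\|^2. \tag{3.1}$$
Let $a_n,b_n\rightharpoonup0$ and $\xi_n=J(s+a_n)-J(t+b_n)$. By the subgradient inequality,
$$2\langle\xi_n,a_n-b_n\rangle\ge\|s+a_n\|^2-\|s+b_n\|^2+\|t+b_n\|^2-\|t+a_n\|^2.$$
The right side tends to $0$ by (3.1). Also $\langle\xi_n,s-t\rangle\to\langle Js-Jt,s-t\rangle$. Together these prove (iii). □

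In place of a projection we use the familiar leftmost-branch selection. Give $Z=E_1\times E_1\times E_2$ the maximum norm and fix a dense sequence $(\zeta_i)$. Let $D(i,k)$ be the ball with centre $\zeta_i$ and radius $2^{-k}$. For a nonempty set $C\subset Z$, put $C^{(0)}=C$ and
$$i_k(C)=\min\{i:\ C^{(k-1)}\cap D(i,k)\ne\emptyset\},\qquad C^{(k)}=C^{(k-1)}\cap D(i_k(C),k).$$

**Theorem 3.4.** *Let $E_1,E_2$ be admissible spaces whose duality mappings are wsc, and let $\Gamma\ne\emptyset$. Put $C_1=Z$. For $n\ge1$, choose $(x_n,y_n,v_n)\in C_n^{(n)}$, and let $C_{n+1}$ consist of the points $(x,y,v)\in C_n$ that satisfy*
$$\begin{cases}H^{F,f}_{x_n,y_n}(x,y)\le0,\\ H^{G,g}_{Ax_n,v_n}(Ax,v)\le0,\\ \phi(x,Tx_n)\le\phi(x,x_n),\\ \phi(Ax,SAx_n)\le\phi(Ax,Ax_n).\end{cases} \tag{3.2}$$
*Then $(x_n)$ converges strongly to a point of $\Gamma$.*

Once a choice rule is fixed, this is a method in the sense of Definition 2.1. It does not use $\|A\|$.

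**Proof.** The proof has three steps.

**Step 1: The sets $C_n$ are weakly sequentially closed, and $C_\infty=\bigcap_nC_n\ne\emptyset$.**

The first assertion follows from Lemma 3.3(iii), since the last two conditions in (3.2) are affine in $x$. By Lemma 3.3(i), every $C_n$ contains $(x,B_\lambda^fx,B_\mu^gAx)$ for every $x\in\Gamma$.

**Step 2: The iterates converge strongly.**

We claim that, for each $k$, $i_k(C_n)=i_k(C_\infty)$ for all large $n$. Suppose this holds for the first $k-1$ indices, and let $L$ be the intersection of the corresponding balls, with $L=Z$ if $k=1$.

For $i<i_k(C_\infty)$, the sets $C_n\cap L\cap D(i,k)$ are weakly sequentially compact, decrease with $n$, and have empty intersection. They are therefore eventually empty. For $i=i_k(C_\infty)$ they are all nonempty. This proves the claim.

Thus, for each $k$, the iterates eventually lie in one ball of radius $2^{-k}$. They converge to some $(x,y,v)\in C_\infty$.

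**Step 3: $x\in\Gamma$.**

The limit satisfies (3.2) for every $n$, so Lemma 3.3(ii) gives both inclusions. Moreover $\phi(x,Tx_n)\le\phi(x,x_n)\to0$. Hence $Tx_n\to x$, and $x\in\mathrm{Fix}(T)$. In the same way $Ax\in\mathrm{Fix}(S)$. □

The next theorem is the central result. It applies to all methods at once.

**Theorem 3.5.** *Let $E_1,E_2$ be admissible, and let $A:E_1\to E_2$ have closed range $Y$ and a nontrivial kernel. Suppose that some method solves (1.3) weakly, even if only for the instances with $f=0$, $T=I$ and $S=I$. Then $J_Y$ is wsc on some ball of $Y$, and $Y$ is isomorphic to a subspace of an $\ell_2$-sum of finite-dimensional spaces.*

**Proof.** We may assume that $\dim Y=\infty$. Choose $b\in\ker A$ and $b^*\in E_1^*$ with $\langle b^*,b\rangle=1$. In Steps 1–3 we fix $u\in E_2^*$ and put
$$\Psi=\Phi_u\circ A:E_1\to Y.$$

**Step 1: Answering queries by nested convex sets.**

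Let $p$ on $E_1$ and $q$ on $Y$ be nonnegative, convex, 1-Lipschitz functions, each with a zero. Consider the instance with $f=0$, $T=I$, $S=I$, $F=\partial(p^2)$, and with $G,g$ as in Lemma 3.1. Its solution set is
$$\{z\in E_1:\ p(z)=0,\ q(\Psi z)=0\}.$$
Only the queries to $F$ and $g$ depend on $p$ and $q$. A value $gz$ is determined by the resolvent of $\partial(q^2)$ at $\Phi_uz$. So round $n$ amounts to one resolvent query at a point $w_n\in E_1$ and one at a point $w_n'\in Y$. We add dummy queries if necessary.

After seeing these points, we shall choose nonempty closed convex sets
$$P_n\subset P_{n-1},\qquad Q_n\subset Q_{n-1},\qquad w_n\notin P_n,\qquad w_n'\notin Q_n, \tag{3.3}$$
starting from $P_0=E_1$ and $Q_0=Y$. We answer the first query using the function
$$p_n=\max_{j\le n}\varepsilon_j\operatorname{dist}(\cdot,P_j),\qquad0<\varepsilon_j\le1.$$
The answer $\hat w_n$ satisfies $p_n(\hat w_n)>0$. Indeed, $\partial(p_n^2)=\{0\}$ at each zero of $p_n$, so otherwise $w_n=\hat w_n\in P_n$. We can therefore take $\varepsilon_n$ to be the largest number in $(0,1]$ with
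$$\varepsilon_n\operatorname{dist}(\hat w_j,P_n)\le\tfrac12p_j(\hat w_j)\qquad(j<n). \tag{3.4}$$
The second query is answered in the same way, using functions $q_n$ built from the sets $Q_n$.

Suppose this continues forever and the set
$$\Gamma_\infty=\{z:\ z\in P_n,\ \Psi z\in Q_n\text{ for all }n\} \tag{3.5}$$
is nonempty. Then $p=\sup_np_n$ is finite, convex and 1-Lipschitz, with zero set $\bigcap_nP_n$. By (3.4), $p=p_j$ on the ball with centre $\hat w_j$ and radius $p_j(\hat w_j)/4$. So $p^2$ and $p_j^2$ have the same subdifferential at $\hat w_j$, and $\hat w_j$ is also the correct answer for $p$. The same holds for $q=\sup_nq_n$.

Hence *the entire run is the run of the method on a single consistent instance, whose solution set is $\Gamma_\infty$*.

**Step 2: Cutting off a query.**

The mapping $\Psi$ is uniformly continuous on bounded sets and constant along $b$. The open mapping theorem and the uniform continuity of $\Phi_{-u}$ give one further property:

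(O) For each bounded set $M\subset E_1$ and each $\varepsilon>0$ there is $\eta>0$ such that, whenever $z\in M$, $e\in Y$ and $\|e\|\le\eta$, some $z'$ satisfies $\|z'-z\|\le\varepsilon$ and $\Psi z'=\Psi z+e$.

In particular, the preimage of a line of $Y$ under $A$ or $\Psi$ is closed and has empty interior.

Call $(x,y)$ a *limit pair* of a ball $U\subset E_1$ if $z_i\rightharpoonup x$ and $\Psi z_i\rightharpoonup y$ for some sequence $(z_i)$ in a strictly smaller concentric ball. Let $C\subset E_1$ and $K\subset Y$ be closed and convex. We say that $(x,y)$ and a ball $D\subset E_1$ are *inside* $(C,K)$ if
$$x\in\operatorname{int}C,\qquad y\in\operatorname{int}K,\qquad D\subset\operatorname{int}C,\qquad\Psi(D)\subset\operatorname{int}K.$$

*Claim.* Suppose that a limit pair of $U$ and a ball $D$ are inside $(C,K)$, and let $w\in E_1$, $w'\in Y$. Then there are closed half-spaces $L\not\ni w$ and $L'\not\ni w'$, with $L+\mathbb Rb=L$, such that some limit pair of $U$ and some ball $D'\subset D$ are inside $(C\cap L,K\cap L')$.

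To prove this, first translate all the $z_i$ by one small vector and pass to a subsequence. This arranges $Ax\ne Aw$, and by uniform continuity it moves $y$ as little as we wish. Next use (O) to translate all the $\Psi z_i$ by one small vector, and pass to a subsequence again. This arranges $y\ne w'$ and moves $x$ as little as we wish. For small enough perturbations we obtain a limit pair of $U$ in $\operatorname{int}C\times\operatorname{int}K$ with both properties.

Choose $d\in\operatorname{int}D$ such that $Ad$ is off the line through $Ax$ and $Aw$, and $\Psi d$ is off the line through $y$ and $w'$. Then
$$Aw\notin[Ax,Ad],\qquad w'\notin[y,\Psi d].$$
Strictly separate each point from its segment in $Y$, and pull the first half-space back by $A$. This gives $L$ and $L'$. Any sufficiently small ball about $d$ serves as $D'$, and the Claim follows.

**Step 3: $\Phi_u$ is wsc on some ball of $Y$.**

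Suppose not. The image under $A$ of any ball contains a ball of $Y$. Lifting a sequence that violates weak continuity and passing to subsequences, we see that

$$\text{every ball of }E_1\text{ has a limit pair }(x,y)\text{ with }y\ne\Psi x. \tag{3.6}$$

We construct a run as in Step 1, divided into phases $k=1,2,\dots$. The current sets $P,Q$ will always be finite intersections of closed half-spaces, with $P+\mathbb R_+b\subset P$. Phase $k$ starts with a ball $U_k\subset\operatorname{int}P$ such that $\Psi(U_k)$ lies in a ball contained in $\operatorname{int}Q$. Any ball serves as $U_1$.

*Preparing the phase.* Take a limit pair $(x,y)$ of $U_k$ as in (3.6). It lies in $\operatorname{int}P\times\operatorname{int}Q$. Choose $d_0\in U_k$ with $\Psi d_0$ off the line through $y$ and $\Psi x$. Then $[y,\Psi d_0]$ has a closed convex neighbourhood $K$ that omits $\Psi x$. By the continuity of $\Phi_u$, there is $\tau>0$ such that
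$$\Psi z\in K\ \Longrightarrow\ \|A(z-x)\|\ge2\tau.$$
For $M>0$, put $d=d_0+Mb$ and define the closed convex set
$$C=[x,d]+\mathbb R_+b+\{e:\ \|e\|\le\tau/\|A\|\}.$$
If $z=x+t(d-x)+sb+e\in C$ and $\Psi z\in K$, then $t\ge t_0:=\tau/\|A(d_0-x)\|$. Hence $\langle b^*,z\rangle\ge t_0M-c_0$, where $c_0$ does not depend on $M$. Fix $M$ so large that
$$z\in C,\ \Psi z\in K\ \Longrightarrow\ \langle b^*,z\rangle\ge k+1. \tag{3.7}$$

We have $d\in\operatorname{int}P$ and $\Psi d=\Psi d_0$. So $(x,y)$ and a small ball $D_0$ about $d$ are inside $(P\cap C,Q\cap K)$. By separability, we can write $C=\bigcap_{j\ge1}V_j$ and $K=\bigcap_{j\ge1}V_j'$ with closed half-spaces $V_j,V_j'$. Since $V_j\supset C$, we have $V_j+\mathbb R_+b\subset V_j$.

*Running the phase.* In the $j$th round of the phase, apply the Claim to $(P\cap C,Q\cap K)$ and the two query points. Replace $P$ and $Q$ by
$$P\cap L\cap V_j\qquad\text{and}\qquad Q\cap L'\cap V_j'.$$
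Then (3.3) holds. Also, a limit pair of $U_k$ and a ball $D_j\subset D_{j-1}$ are inside the new pair $(P\cap C,Q\cap K)$. Answer the queries as in Step 1. End the phase as soon as an output satisfies $\langle b^*,x_n\rangle>k$.

The phase does end. Otherwise the nested balls $D_j$ have a common point, and this point belongs to the set (3.5). By Step 1 the outputs converge weakly to some $z\in\Gamma_\infty$. All the half-spaces $V_j,V_j'$ have been imposed, so $z\in C$ and $\Psi z\in K$. By (3.7), some output ends the phase, a contradiction.

*Passing to the next phase.* When the phase ends, only finitely many half-spaces have been imposed. Hence $\operatorname{int}P$ and $\operatorname{int}Q$ are weakly open. Their product contains a limit pair of $U_k$, so some $z\in\operatorname{int}U_k$ satisfies $z\in\operatorname{int}P$ and $\Psi z\in\operatorname{int}Q$. A sufficiently small ball $U_{k+1}\subset U_k$ about $z$ starts the next phase.

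Now consider the run made of all the phases. The nested balls $U_k$ have a common point, and it belongs to (3.5). By Step 1, this is a run on a consistent instance. But $\sup_n\langle b^*,x_n\rangle=\infty$, so the outputs do not converge weakly. This contradiction proves Step 3.

For the rest of the proof we work in $Y$ and write $J$ for $J_Y$.

**Step 4: $J$ is wsc on some ball.**

Let $(B_i)$ be a countable family of balls such that every ball of $Y$ contains one of them. The sets
$$W_i=\{u\in Y^*:\ \Phi_u\text{ is wsc on }B_i\}$$
are closed, because $J^{-1}$ is uniformly continuous on bounded sets. They cover $Y^*$ by Step 3. By Baire's theorem, some $W_i$ has an interior point $u_0$.

Let $\xi_0$ be the image under $J$ of the centre of $B_i$. Choose $r>0$ such that $u\in W_i$ whenever $\|u-u_0\|\le r$, and $J^{-1}\xi\in B_i$ whenever $\|\xi-\xi_0\|\le r$. Let $O$ be the open ball of radius $r$ about $w_0=\xi_0-u_0$.

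Let $a_n\rightharpoonup0$ in $Y^*$ with $\|a_n\|\le r$. Take limits along a free ultrafilter $\mathcal U$. For $0<t\le1$, let $y_t\in B_i$ be the weak limit of $J^{-1}(\xi_0+ta_n)$, and put $\delta_t=Jy_t-\xi_0$. For $w\in O$, the mapping $\Phi_{\xi_0-w}$ is weakly continuous on the weakly metrizable set $B_i$. Therefore
$$\text{weak-}\lim_{\mathcal U}J^{-1}(w+ta_n)=J^{-1}(w+\delta_t)\qquad(w\in O,\ 0<t\le1). \tag{3.8}$$

Compare (3.8) at $(w_0,t)$ and at $(sw_0,st)$, where $s$ is near $1$ and $st\le1$. Since $J^{-1}$ is homogeneous and injective, $\delta_{st}=s\delta_t$. So $\delta_t/t$ is locally constant on $(0,1]$, and $\delta_t=t\delta$ for a fixed $\delta\in Y^*$.

Integrate (3.8) along the segment between two points $w,w'\in O$. The integrands are equicontinuous, so the limit commutes with the integral, and
$$\lim_{\mathcal U}\big(\|w+ta_n\|^2-\|w'+ta_n\|^2\big)=\|w+t\delta\|^2-\|w'+t\delta\|^2.$$
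As $t\downarrow0$, the left side is $\|w\|^2-\|w'\|^2+o(t)$, by Fréchet differentiability and $a_n\rightharpoonup0$. Expanding the right side gives
$$\langle\delta,J^{-1}w-J^{-1}w'\rangle=0.$$
The set $J^{-1}(O)$ is open, so $\delta=0$.

Since $\mathcal U$ was arbitrary, (3.8) now shows that $J^{-1}$ is wsc on the ball $O'$ of radius $r/2$ about $w_0$. Choose a ball $B\subset Y$ with $J(B)\subset O'$. If $z_n\rightharpoonup z$ in $B$, every weak subsequential limit $w$ of $(Jz_n)$ satisfies $J^{-1}w=z$. Hence $Jz_n\rightharpoonup Jz$.

**Step 5: $Y$ embeds in an $\ell_2$-sum of finite-dimensional spaces.**

Let $B$ have centre $z_0$ and radius $2\rho$, and put $\Delta(v)=\phi(z_0+v,z_0)$. This function is convex, nonnegative and Lipschitz on bounded sets, with $\Delta(0)=0$. By Lemma 2.2, there are constants $0<\alpha\le\beta$ such that
$$\alpha\rho^2\le\Delta(v)\le\beta\rho^2\qquad(\|v\|=\rho). \tag{3.9}$$

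Let $(e_n)$ be normalized and weakly null. For $|t|\le\rho$ and $\|z-z_0\|\le\rho$, integrating $J$ along the segment from $z_0+te_n$ to $z+te_n$ gives
$$\|z+te_n\|^2-\|z_0+te_n\|^2\longrightarrow\|z\|^2-\|z_0\|^2.$$
Thus, for a free ultrafilter $\mathcal U$, the number
$$c(t)=\lim_{\mathcal U}\big(\|z+te_n\|^2-\|z\|^2\big)$$
does not depend on $z$. Taking $z=sz_0$ shows that $c(st)=s^2c(t)$ when $s$ is near $1$ and $|st|\le\rho$. So $c(t)/t^2$ is constant on $(0,\rho]$ and on $[-\rho,0)$.

Since $c(\pm\rho)=\lim_{\mathcal U}\Delta(\pm\rho e_n)$, inequality (3.9) gives $\alpha t^2\le c(t)\le\beta t^2$. This holds for every $\mathcal U$. Hence, for $\|v\|\le\rho$ and $|t|\le\rho$,
$$\alpha t^2-o(1)\le\Delta(v+te_n)-\Delta(v)\le\beta t^2+o(1)\qquad(n\to\infty). \tag{3.10}$$
By the Lipschitz property, the errors are uniform on compact sets of pairs $(v,t)$.

Define $\theta>0$ by $2\beta\theta^2=\alpha\rho^2$, and choose $\eta_k>0$ with $\sum_k\eta_k\le\alpha\theta^2/2$. In any normalized weakly null tree, (3.10) lets us choose inductively a branch $(h_k)$ such that
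$$\alpha t^2-\eta_k\le\Delta(v+th_k)-\Delta(v)\le\beta t^2+\eta_k$$
whenever $v\in\operatorname{span}\{h_1,\dots,h_{k-1}\}$, $\|v\|\le\rho$ and $|t|\le\rho$.

Let $\sum_{k\le N}t_k^2=\theta^2$ and $v_j=\sum_{k\le j}t_kh_k$. By convexity and (3.9), $\Delta(v)<\alpha\rho^2$ implies $\|v\|<\rho$. Induction on $j$ therefore gives
$$\Delta(v_j)\le\tfrac32\beta\theta^2<\alpha\rho^2\qquad\text{and}\qquad\|v_j\|<\rho.$$
The lower estimates then give $\Delta(v_N)\ge\alpha\theta^2/2$. If $\Lambda$ is a Lipschitz constant of $\Delta$ on $\{\|v\|\le\rho\}$, we conclude that
$$\frac{\alpha\theta^2}{2\Lambda}\le\Big\|\sum_{k\le N}t_kh_k\Big\|\le\rho.$$
By homogeneity, the branch is equivalent to the unit vector basis of $\ell_2$, with a constant independent of the tree. Lemma 2.4 completes the proof. □

To join Theorems 3.4 and 3.5, we need a renorming that preserves uniform convexity and uniform smoothness.

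**Lemma 3.6.** *Let $E$ be admissible and isomorphic to a subspace of an $\ell_2$-sum of finite-dimensional spaces. Then $E$ has an equivalent admissible norm whose duality mapping is wsc.*

**Proof.** We may assume that $\dim E=\infty$. Regard $E$ as a subspace of the sum, and write $|\cdot|$ for the norm of the sum and $d(\cdot,\cdot)$ for its distance. Let $\pi_n$ be the projection onto the first $n$ summands, with $\pi_0=0$, and put $X_n=E\cap\ker\pi_n$. In the sum,
$$x_j\rightharpoonup x\ \Longrightarrow\ |x_j|^2-|x_j-x|^2\to|x|^2. \tag{3.11}$$

Given $m\ge0$ and $\varepsilon>0$, there is a finite-dimensional subspace $M\subset E$ such that
$$d(x,M)\le|(I-\pi_m)x|+\tfrac\varepsilon2|x|\qquad(x\in E). \tag{3.12}$$
Otherwise, take increasing finite-dimensional subspaces $M_j$ with dense union, and unit vectors $x_j$ violating (3.12) for $M_j$. We may assume that $x_j\rightharpoonup x$. Then $d(x_j,M_j)\le|x_j-x|+o(1)$, whereas (3.11) gives $|(I-\pi_m)x_j|\ge|x_j-x|-o(1)$. This is a contradiction.

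For this $M$ and any $n$, all sufficiently large $n'$ satisfy
$$d(x,M+X_n)\le|(\pi_{n'}-\pi_m)x|+\varepsilon|x|\qquad(x\in E). \tag{3.13}$$
Otherwise, take violating unit vectors $x_j\rightharpoonup x$ with $n_j'\to\infty$. The left side is weakly continuous, since $M+X_n$ has finite codimension in $E$. Also $(\pi_{n'_j}-\pi_m)x_j\rightharpoonup(I-\pi_m)x$. In the limit, $d(x,M)\ge|(I-\pi_m)x|+\varepsilon$, contrary to (3.12).

Put $\varepsilon_k=2^{-k-4}$, $n_{-1}=n_0=0$ and $M_0=\{0\}$. For $k\ge1$, choose $M_k$ by (3.12) with $m=n_{k-1}$ and $\varepsilon=\varepsilon_k$. Then choose $n_k>n_{k-1}$ so large that

- $|(I-\pi_{n_k})a|\le\varepsilon_k|a|$ for all $a\in M_k$;
- if $k\ge2$, (3.13) holds for $M_{k-2}$ with $n=n_{k-1}$ and $n'=n_k$.

Put $Y_k=M_k+X_{n_{k+1}}$. For $k\ge0$ and $x\in E$,
$$|(\pi_{n_{k+1}}-\pi_{n_k})x|-4\varepsilon_k|x|\le d(x,Y_k)\le|(\pi_{n_{k+2}}-\pi_{n_{k-1}})x|+\varepsilon_k|x|. \tag{3.14}$$
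The upper bound is (3.13). For the lower bound, write $x=a+z+e$ with $a\in M_k$, $z\in X_{n_{k+1}}$ and $|e|=d(x,Y_k)\le|x|$. Then $(1-\varepsilon_k)|a|\le|\pi_{n_k}a|\le2|x|$, so $|a|\le4|x|$. Now apply $\pi_{n_{k+1}}-\pi_{n_k}$ to the decomposition.

Taking $\ell_2$-norms in (3.14) gives
$$\tfrac12|x|\le\Big(\sum_kd(x,Y_k)^2\Big)^{1/2}\le2|x|.$$
Give each finite-dimensional space $E/Y_k$ the quotient norm of the *original admissible norm*. Then $x\mapsto(x+Y_k)_k$ embeds $E$ isomorphically in $W=\big(\sum_kE/Y_k\big)_{\ell_2}$.

The quotients $E/Y_k$ have a common modulus of convexity, and so do their duals $Y_k^\perp\subset E^*$. By Lemma 2.3, both $W$ and $W^*$ are uniformly convex, so $W$ is admissible. Its duality mapping acts continuously on each finite-dimensional coordinate and preserves norms, so it is wsc. Both properties pass to closed subspaces. □

**Theorem 3.7.** *Let $E\neq\{0\}$ be admissible, fix $\lambda,\mu>0$, and consider (1.3) with $E_1=E_2=E$. The following are equivalent.*

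(i) *$E$ is isomorphic to a subspace of an $\ell_2$-sum of finite-dimensional spaces.*

(ii) *Under some equivalent admissible norm, for every bounded linear $A$ there is a method that solves (1.3) strongly.*

(iii) *Under some equivalent admissible norm, and for some bounded projection $A$ onto a closed hyperplane, there is a method that solves weakly all consistent instances with $f=0$ and $T=S=I$.*

*In (ii) and (iii), the duality mapping and the operator classes refer to the new norm.*

**Proof.** Lemma 3.6 and Theorem 3.4 show that (i) implies (ii), and (ii) contains (iii). Under (iii), Theorem 3.5 embeds a hyperplane of $E$ in such a sum. Adding a one-dimensional summand gives (i). □

**Corollary 3.8.** *Let $E$ be admissible and contain an isomorphic copy of $\ell_p$, where $1<p<\infty$ and $p\ne2$. Let $E_1=E_2=E$, and let $A$ be a bounded projection onto a closed hyperplane. Then every method fails to converge weakly to a solution on some consistent instance with $f=0$ and $T=S=I$.*

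*This applies to $\ell_p$, $L^p[0,1]$, $W^{1,p}(\mathbb R^d)$ and the Schatten class $S_p$ on $\ell_2$, under every equivalent admissible norm.*

**Proof.** By a gliding hump argument, every seminormalized weakly null sequence in an $\ell_2$-sum of finite-dimensional spaces has a subsequence equivalent to the basis of $\ell_2$. The basis of $\ell_p$ has no such subsequence. Apply Theorem 3.7. □

**Remark 3.9.** Theorem 3.7 is exact up to renorming. For a fixed norm, a gap remains between weak sequential continuity on the whole space (Theorem 3.4) and on some ball (Theorem 3.5). Theorem 3.5 makes no assertion about randomized methods or injective $A$. It also does not apply to narrower classes of problems, such as those in which $f$ and $g$ are required to be monotone.

## 4. Applications

### 4.1. Application to binary programming

Theorem 3.4 covers all finite-dimensional spaces with smooth, strictly convex norms, but its selection rule is an exhaustive search. We show that an exponential cost is unavoidable already in $\ell_p^{d+1}$.

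Let $1<p<\infty$, $p\ne2$, and $E_1=E_2=\ell_p^{d+1}$, with coordinates $z_0,\dots,z_d$. Let $e_0^*$ be the zeroth coordinate functional. Take $A=T=S=I$, $f=0$, and
$$gz=\mu^{-1}(Jz)_0\,e_0^*,\qquad Gz=\{-\mu^{-1}(d+1)^{(2-p)/p}e_0^*\}.$$
The zeroth coordinate of $B_\mu^gz$ is always zero. So $g$ satisfies (1.2), with equality.

On the cube $\Sigma=\{1\}\times[-1,1]^d$ we have $(Jz)_0=\|z\|^{2-p}$. Hence a point of $\Sigma$ solves $0\in(G+g)z$ exactly when it is a vertex. If $C\subset\Sigma$ is closed and convex and $F=N_C$, then
$$\Gamma=C\cap\big(\{1\}\times\{-1,1\}^d\big).$$
For $C=\{z\in\Sigma:\sum_{i=1}^da_iz_i=0\}$ with integers $a_i$, deciding whether $\Gamma\neq\emptyset$ is the NP-complete partition problem [10]. The classical device of cutting off the corners of a cube gives an unconditional bound.

**Theorem 4.1.** *In this setting, a deterministic procedure that returns a point at distance less than $1$ from $\Gamma$ on every consistent instance needs at least $2^d-1$ resolvent evaluations of $F$ in the worst case.*

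**Proof.** Let $C_0\subset\Sigma$ be defined by the constraints
$$\sum_{i=1}^d\sigma_iz_i\le d-\tfrac12,\qquad\sigma\in\{-1,1\}^d.$$
Let $C_\sigma$ be obtained by omitting the constraint indexed by $\sigma$. For $F=N_{C_\sigma}$, the only solution is $(1,\sigma)$.

On $\Sigma$, the left sides of two different constraints add up to at most $2d-2$. So at most one of these constraints is active at any point.

Answer every query as for $N_{C_0}$. Each answer minimizes a strictly convex function over $C_0$, and omitting an inactive constraint leaves the minimizer unchanged. Thus each query rules out at most one $\sigma$. After at most $2^d-2$ queries, two instances remain indistinguishable. Their solutions are at distance at least $2$, so no output is at distance less than $1$ from both. □
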